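# Solution Sets of Mixed Equilibrium Problems with Relaxed Monotone Mappings on Bounded Convex Subsets of Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

We determine which sets can be the solution set of a mixed equilibrium problem with a relaxed $\eta$-$\alpha$-monotone mapping on a closed convex bounded subset of a reflexive Banach space. We keep the hypotheses of Chen, Song, and Wang on the data, except for the sign condition on $\alpha$ and the concavity condition on the mapping. We first characterize the solution sets for each prescribed weakly sequentially lower semicontinuous quadratic form $\alpha$. Then we let $\alpha$ range over all weakly lower semicontinuous functions that are positively homogeneous of degree $p$. For $1<p\le 2$, the solution sets are exactly the nonempty weakly compact subsets having convex fibres under some finite-rank operator. For $p>2$, or if either omitted condition is restored, they are exactly the nonempty closed convex subsets. If only sequential semicontinuity is required, $1<p\le2$, and the space is separable, then every nonempty weakly compact subset occurs.

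## 1. Introduction

Throughout, $E$ is a real reflexive Banach space with dual $E^*$, and $K\subset E$ is nonempty, closed, convex, and bounded. Suppose that $\Theta:K\times K\to\mathbb R$, $A:K\to E^*$, $\eta:K\times K\to E$, and $f:K\to\mathbb R\cup\{+\infty\}$ are given. The mixed equilibrium problem of Chen et al. [1] asks for $x\in K$ with $f(x)<\infty$ and

$$\Theta(x,y)+\langle Ax,\eta(y,x)\rangle+f(y)-f(x)\ge0,\quad\forall y\in K.\tag{1}$$

We write $\mathrm{EP}(\Theta,A)$ for its solution set. The standard requirements on $\Theta$ are that, for all $x,y,z\in K$,

(A1) $\Theta(x,x)=0$;

(A2) $\Theta(x,y)+\Theta(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}\Theta(x+t(z-x),y)\le\Theta(x,y)$;

(A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

Following Fang and Huang [2], one calls $A$ *relaxed $\eta$-$\alpha$-monotone* if

$$\langle Ax-Ay,\eta(x,y)\rangle\ge\alpha(x-y),\quad\forall x,y\in K,\tag{2}$$

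where $\alpha:E\to\mathbb R$ has *degree* $p>1$; that is, $\alpha(tz)=t^p\alpha(z)$ for $t>0$. They proved an existence theorem for (1) with $\Theta=0$. Wang et al. [3] treated the case $f=0$ in Hilbert spaces.

Chen et al. [1] adapted the method of Takahashi and Zembayashi [4] to (1). They used the following conditions:

(i) $\eta(x,y)=-\eta(y,x)$ for all $x,y\in K$;

(ii) $x\mapsto\langle Av,\eta(x,u)\rangle$ is convex and lower semicontinuous for all $u,v\in K$;

(iii) $\alpha$ is lower semicontinuous for the weak topology, that is, along nets;

(iv) $\alpha(x-y)+\alpha(y-x)\ge0$ for all $x,y\in K$;

(v) $z\mapsto\langle Az,\eta(y,z)\rangle$ is concave for all $y\in K$.

Their Lemma 12 asserts that $\mathrm{EP}(\Theta,A)$ is closed and convex. Their Theorem 14 then approximates the generalized projection of the starting point onto the intersection of this set with a fixed point set.

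Conditions (i) and (iv) force the left side of (2) to be nonnegative, so they exclude any actual relaxation of monotonicity. Without (iv) and (v), both conclusions can fail.

*Example 1.* Let $K=[-1,1]\subset\mathbb R$, $Ax=-x$, $\eta(x,y)=x-y$, $\Theta=0$, and $f=0$. Then (2) holds with $\alpha(z)=-2^{2-p}|z|^p$ for any $1<p\le2$, and $\mathrm{EP}(\Theta,A)=\{-1,0,1\}$. Take the identity as the fixed point mapping, $r_n=1/2$, and $0<x_1<1/2$. The algorithm of [1, Theorem 14] becomes

$$u_n=\min\{2x_n,1\},\qquad x_{n+1}=\frac{x_n+u_n}{2}.\tag{3}$$

It converges to $1$, although the solution nearest to $x_1$ is $0$.

The question of what the solution set can look like is raised in [1, Example 1], where sets with two and with countably many elements are proposed. Those two instances are incorrect. Adding the inequalities for two solutions $x,y$ cancels $f$ and gives $\alpha(x-y)\le0$. That example has $\alpha(z)=3\|z\|^2$, so it has at most one solution for every $f$.

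In this paper, we answer the question under (i)–(iii) and the usual continuity and convexity assumptions, which are collected in Definition 2. For a prescribed quadratic form $\alpha$, the solution sets are exactly the nonempty weakly compact sets $M\subset K$ such that, for all $x,y\in M$,

$$\alpha(x-y)\le0,\qquad\text{and}\qquad \alpha(x-y)=0\ \Longrightarrow\ [x,y]\subset M\tag{4}$$

(Theorem 12). When only the degree $p\in(1,2]$ is prescribed, they are exactly the nonempty weakly compact subsets of $K$ with convex fibres under some finite-rank operator. Each of the conditions $p>2$, (iv), and (v) forces convexity on its own (Theorem 15). The main step is to construct a problem whose solutions are the given points and no others. For this purpose we take $\Theta$ to be the value of a zero-sum game.

The closest earlier results known to us are those of Robbins [5] and Ward [6] on prescribing the fixed point set of a continuous mapping. Their device is the field $\operatorname{dist}(x,M)(x-m_0)$ with $m_0\in M$. It realizes every nonempty compact set in finite dimensions with $\alpha(z)=-c\|z\|^2$. However, this function violates (iii) in infinite dimensions, even along sequences, and the device does not accommodate a general prescribed $\alpha$.

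Several other ideas are borrowed. Sets on which a convex function touches a quadratic form were studied by Fitzpatrick [7], Martínez-Legaz and Svaiter [8], and Simons [9], and the convex hull in Lemma 11 comes from that theory. Skew saddle functions were attached to monotone operators by Krauss [10]. The subdivision argument for $p>2$ is familiar from paraconvex functions; see [11]. Operators that are monotone up to a compact seminorm, and variational inequalities for them, are considered in the recent preprint [12].

## 2. Preliminaries

Recall from [2] that $A$ is *$\eta$-hemicontinuous* if $t\mapsto\langle A(x+t(y-x)),\eta(x,y)\rangle$ is continuous at $0^+$ for all $x,y\in K$. We also use a weaker form of (iii):

(iii′) $\alpha$ is weakly sequentially lower semicontinuous.

*Definition 2.* The data $(\Theta,A,\eta,\alpha,f)$ are *admissible of degree $p$* if the following hold:

- $\Theta$ satisfies (A1)–(A4);
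- $f$ is proper, convex, and lower semicontinuous;
- $A$ is $\eta$-hemicontinuous and satisfies (2) with $\alpha$ of degree $p$;
- conditions (i)–(iii) are satisfied.

They are *sequentially admissible* if the same holds with (iii′) in place of (iii).

Theorem 14 of [1] has a further continuity condition (vi) on $\eta$. We never need it, and it holds in all our constructions because they have $\eta(x,y)=x-y$.

A set $M\subset E$ has *convex fibres* under a linear operator $L$ if every set $M\cap L^{-1}(s)$ is convex. The norms of $\mathbb R^k$ and $\ell_2$ are written $|\cdot|$, and $\mathbb R^k$ is regarded as a subspace of $\ell_2$.

We will use the following known results.

**Lemma 3** (Eberlein–Šmulian; see [13]). *A subset of a Banach space is weakly compact if and only if it is weakly sequentially compact.*

In particular, bounded weakly sequentially closed subsets of $E$ are weakly compact. Also, a weakly sequentially continuous real function on a weakly compact set is weakly continuous.

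**Lemma 4** (see [14]). *Let $D$ be a nonempty subset of a Hausdorff topological vector space, and let $H(y)$, $y\in D$, be compact sets. If $\operatorname{co}\{y_1,\dots,y_n\}\subset\bigcup_iH(y_i)$ for all $y_1,\dots,y_n\in D$, then $\bigcap_{y\in D}H(y)\ne\emptyset$.*

**Lemma 5** (see [15]). *Let $Z$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $\Phi:Z\times Z\to\mathbb R$ be concave and upper semicontinuous in its first variable, and convex and lower semicontinuous in its second. Then*

$$\min_{\zeta'}\max_\zeta\Phi(\zeta,\zeta')=\max_\zeta\min_{\zeta'}\Phi(\zeta,\zeta').$$

**Lemma 6** (see [16, Section 1]). *Let $X$ be a compact subset of a Hausdorff locally convex space. A point belongs to $\overline{\operatorname{co}}\,X$ if and only if it is the barycenter of a Radon probability measure on $X$.*

**Lemma 7** (see [17, 18]). *The reflexive space $E$ has an equivalent norm for which $E$ and $E^*$ are locally uniformly convex. For such a norm, the normalized duality mapping $J$ is single-valued, odd, monotone, and norm-to-norm continuous. It satisfies $\langle Jz,z\rangle=\|z\|^2=\|Jz\|^2$, and $\langle Jz_n-Jz,z_n-z\rangle\to0$ implies $z_n\to z$.*

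## 3. Main Results

For sequentially admissible data, put $D=\{x\in K:f(x)<\infty\}$. For $x\in D$ and $y\in K$, let $G(x,y)$ be the left side of (1). Then $G(x,x)=0$, and $G(x,\cdot)$ is convex and lower semicontinuous. By (A2), (i), and (2),

$$G(x,y)+G(y,x)\le-\alpha(y-x),\quad\forall x,y\in D.\tag{5}$$

We begin with the restrictions that every solution set obeys. The first lemma follows the argument of [2].

**Lemma 8.** *For sequentially admissible data of degree $p$, the following hold:*

(1) *if $x\in\mathrm{EP}(\Theta,A)$, then $G(y,x)\le-\alpha(y-x)$ for all $y\in D$;*

(2) *if $x\in K$ and $G(y,x)\le\beta(y-x)$ for all $y\in D$, where $\beta:E\to\mathbb R$ is any function of degree $p$, then $x\in\mathrm{EP}(\Theta,A)$;*

(3) *$\mathrm{EP}(\Theta,A)$ is nonempty and weakly compact.*

*Proof.* The first assertion follows from (5).

In the second, the hypothesis gives $x\in D$. Fix $y\in D$ and put $y_t=x+t(y-x)$ for $0<t<1$. By (A1) and (A4), we have $0\le t\Theta(y_t,y)+(1-t)\Theta(y_t,x)$. Together with (i), (ii), and the convexity of $f$, this gives

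$$\begin{aligned}-t^p\beta(y-x)&\le-\Theta(y_t,x)+\langle Ay_t,\eta(y_t,x)\rangle+f(y_t)-f(x)\\&\le t\left[\frac{\Theta(y_t,y)}{1-t}+\langle Ay_t,\eta(y,x)\rangle+f(y)-f(x)\right].\end{aligned}\tag{6}$$

Divide by $t$ and let $t\downarrow0$. Since $p>1$, (A3) and $\eta$-hemicontinuity yield $G(x,y)\ge0$. For $y\in K\setminus D$ this inequality is trivial.

For the third assertion, define

$$H(y)=\{x\in K:G(y,x)+\alpha(y-x)\le0\},\quad y\in D.\tag{7}$$

These sets are weakly sequentially closed and hence weakly compact. By the first two assertions, their intersection is $\mathrm{EP}(\Theta,A)$. If $x=\sum_i\lambda_iy_i$ is a convex combination of points of $D$, then $0\le\sum_i\lambda_iG(x,y_i)$. Thus $G(x,y_i)\ge0$ for some $i$, and $x\in H(y_i)$ by (5). Lemma 4 now applies. $\square$

**Lemma 9.** *Let $\alpha$ have degree $p$ and satisfy (iii′). There are a compact linear operator $L:E\to\ell_2$ and $c>0$ such that*

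$$\alpha(w+z)\ge-c\|w\|^p,\quad\forall w\in E,\ z\in\ker L.\tag{8}$$

*Under (iii), $L$ can be chosen of finite rank. Whenever (8) holds, the solution set of any sequentially admissible data with this $\alpha$ has convex fibres under $L$.*

*Proof.* Note that $\alpha(0)=0$. Under (iii), the set $\{\alpha>-1\}$ is a weak neighborhood of $0$. It therefore contains $\{v:|Lv|\le1\}$ for some bounded linear $L:E\to\mathbb R^k$. Applying this to $v/s$ with $s>|Lv|$ gives $\alpha(v)>-s^p$. Hence $\alpha(v)\ge-|Lv|^p$, and (8) follows.

Now assume only (iii′), and let $U$ be the closed unit ball. Since $U$ is weakly sequentially compact, there is $c>0$ with $\alpha>-c$ on $U$. The sets

$$V_n=\{v\in E:\|v\|\le n,\ \alpha(v)\le-c\}\tag{9}$$

are weakly compact and disjoint from $U$. Thus $V_n-U$ is weakly compact and does not contain $0$. Consequently, there are finitely many functionals whose common kernel misses $V_n-U$.

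List the functionals obtained for all $n$ as $x_1^*,x_2^*,\dots$, scaled to have norm at most $1$. The operator $Lv=(2^{-j}\langle x_j^*,v\rangle)_j$ is compact. If $w\in U$ and $z\in\ker L$, then $w+z$ lies in no $V_n$, so $\alpha(w+z)>-c$. Homogeneity gives (8).

Finally, let $x_0,x_1$ be solutions with $Lx_0=Lx_1$, and let $x=(1-\lambda)x_0+\lambda x_1$ with $0\le\lambda\le1$. By Lemma 8(1),

$$G(y,x)\le-(1-\lambda)\alpha(y-x_0)-\lambda\alpha(y-x_1),\quad\forall y\in D.\tag{10}$$

Since $x-x_i\in\ker L$, the right side is at most $c\|y-x\|^p$. By Lemma 8(2), $x$ is a solution. $\square$

**Lemma 10.** *Let the data be sequentially admissible of degree $p$. If $p>2$, or (iv) holds, or (v) holds, then $\mathrm{EP}(\Theta,A)$ is convex.*

*Proof.* For $x,y\in D$, the quotient $G(y,y+h(x-y))/h$ is convex in $x$ and nondecreasing in $h\in(0,1]$. Let $d(y,x)\in[-\infty,\infty)$ be its limit as $h\downarrow0$. Then

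$$P=\{x\in D:d(y,x)\le0\text{ for all }y\in D\}\tag{11}$$

is convex. We show that $P=\mathrm{EP}(\Theta,A)$.

First, let $x\in P$, $y\in D$, and $y_t=x+t(y-x)$ with $0<t<1$. The point $y_t$ is a convex combination of $y_t+h(x-y_t)$ and $y$, with weights proportional to $1-t$ and $th$. Hence

$$0\le(1-t)\,G(y_t,y_t+h(x-y_t))+th\,G(y_t,y).\tag{12}$$

Dividing by $h$ and letting $h\downarrow0$ gives $G(y_t,y)\ge0$. By (5), $G(y,y_t)\le-(1-t)^p\alpha(y-x)$. Lower semicontinuity then gives $G(y,x)\le-\alpha(y-x)$, and $x$ is a solution by Lemma 8(2).

Next, let $x$ be a solution and $y\in D$. We check that $d(y,x)\le0$ in each of the three cases.

Suppose that (iv) holds. Adding (5) to the same inequality with $x,y$ interchanged gives $G(x,y)+G(y,x)\le0$. Hence $d(y,x)\le G(y,x)\le0$.

Suppose that (v) holds, and put $m=(x+y)/2$. Then

$$\begin{gathered}\langle Ax,\eta(m,x)\rangle+\langle Ay,\eta(m,y)\rangle\le2\langle Am,\eta(m,m)\rangle=0,\\ \Theta(x,m)+\Theta(y,m)\le-\Theta(m,x)-\Theta(m,y)\le0.\end{gathered}\tag{13}$$

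Since also $2f(m)\le f(x)+f(y)$, we get $G(x,m)+G(y,m)\le0$. Hence $d(y,x)\le2G(y,m)\le0$.

Suppose that $p>2$. Put $h=1/n$ and $z_i=x+ih(y-x)$. By (5) and convexity,

$$\begin{aligned}-G(z_{i+1},z_i)&\ge G(z_i,z_{i+1})+h^p\alpha(y-x),&&0\le i<n,\\G(z_i,z_{i+1})&\ge-G(z_i,z_{i-1}),&&0<i<n.\end{aligned}\tag{14}$$

Starting from $G(z_0,z_1)\ge0$, we obtain $-G(z_n,z_{n-1})\ge nh^p\alpha(y-x)$. That is,

$$\frac{G(y,y+h(x-y))}{h}\le-h^{p-2}\alpha(y-x).\tag{15}$$

Letting $n\to\infty$ gives $d(y,x)\le0$. $\square$

We now turn to quadratic forms. Let $B:E\to E^*$ be bounded and linear, and write

$$\alpha(z)=\langle Bz,z\rangle,\qquad b(u,v)=\tfrac12\big(\langle Bu,v\rangle+\langle Bv,u\rangle\big).\tag{16}$$

**Lemma 11.** *Let the form (16) satisfy (iii′), and let $M\subset E$ be a nonempty weakly compact set satisfying (4). Put*

$$Z_0=\overline{\operatorname{co}}\,\{(m,-\alpha(m)):m\in M\}\subset E\times\mathbb R.\tag{17}$$

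*Then $t+\alpha(u)\ge0$ for every $(u,t)\in Z_0$, and equality implies $u\in M$.*

*Proof.* For a finite convex combination $(u,t)=\sum_i\lambda_i(m_i,-\alpha(m_i))$, we have

$$t+\alpha(u)=-\frac12\sum_{i,j}\lambda_i\lambda_j\,\alpha(m_i-m_j)\ge0.\tag{18}$$

The inequality extends to $Z_0$ by norm continuity.

Next, $\alpha$ is weakly continuous on $M$. Indeed, if $m_n\rightharpoonup m$ in $M$, then

$$\alpha(m_n)=\alpha(m)+2b(m,m_n-m)+\alpha(m_n-m).\tag{19}$$

The last term is nonpositive by (4) and has nonnegative lower limit by (iii′). Thus $\alpha(m_n)\to\alpha(m)$, and Lemma 3 gives the claim. In particular, the generating set in (17) is weakly compact and weakly homeomorphic to $M$.

Suppose now that $(u,-\alpha(u))\in Z_0$. By Lemma 6, there is a Radon probability measure $\pi$ on $M$, with its weak topology, having barycenter $u$ and satisfying $\int\alpha\,d\pi=\alpha(u)$. The function

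$$g(m)=-\int_M\alpha(m-m')\,d\pi(m')=-\alpha(m)+2b(m,u)-\alpha(u)\tag{20}$$

is nonnegative and weakly continuous on $M$, and $\int g\,d\pi=0$. So $g$ vanishes on the support $S$ of $\pi$. For each $m\in S$, the integrand in (20) is continuous and nonpositive. It follows that $\alpha(m-m')=0$ for all $m,m'\in S$.

Fix $m\in S$. Polarization gives $b(m'-m,m''-m)=0$ for all $m',m''\in S$. Therefore $\alpha$ vanishes on all differences of points of $\operatorname{co}S$. By (4) and induction on the number of terms in a convex combination, $\operatorname{co}S\subset M$. Since $M$ is closed, Lemma 6 gives $u\in\overline{\operatorname{co}}\,S\subset M$. $\square$

Our first main result describes the solution sets for a prescribed quadratic form. It also shows that the mapping itself may be prescribed.

**Theorem 12.** *Let $K$ be a nonempty closed convex bounded subset of a reflexive Banach space $E$. Let $B:E\to E^*$ be a bounded linear operator such that $\alpha(z)=\langle Bz,z\rangle$ satisfies (iii′). For $M\subset K$, the following are equivalent:*

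(a) *$M=\mathrm{EP}(\Theta,A)$ for some sequentially admissible data with this $\alpha$;*

(b) *$M$ is nonempty, weakly compact, and satisfies (4);*

(c) *there is a Lipschitz function $\Theta:K\times K\to\mathbb R$, convex in its second variable and satisfying $\Theta(x,y)=-\Theta(y,x)$, such that*

$$M=\{x\in K:\Theta(x,y)+\langle Bx,y-x\rangle\ge0,\ \forall y\in K\}.\tag{21}$$

*Proof.* A bifunction as in (c) satisfies (A1)–(A4). So (c) implies (a), with $A=B|_K$, $\eta(x,y)=x-y$, and $f=0$.

Assume (a). By Lemma 8, $M$ is nonempty and weakly compact. For $x_0,x_1\in M$, (5) gives $\alpha(x_1-x_0)\le0$. Inequality (10) holds for any two solutions, and for a quadratic form its right side equals

$$-\alpha(y-x)-\lambda(1-\lambda)\alpha(x_1-x_0).\tag{22}$$

If $\alpha(x_1-x_0)=0$, then Lemma 8(2) gives $[x_0,x_1]\subset M$. This proves (b).

It remains to show that (b) implies (c). Fix $m_0\in M$. The function

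$$b(x-m_0,y-x)-\langle Bx,y-x\rangle=\tfrac12\big(\langle By,x\rangle-\langle Bx,y\rangle\big)-b(m_0,y-x)\tag{23}$$

is skew, affine in each variable, and Lipschitz on $K\times K$. It can therefore be absorbed into $\Theta$. After a translation, we may assume that $m_0=0$ and that the term $\langle Bx,y-x\rangle$ in (21) is $b(x,y-x)$.

First, we construct $\Theta$. Let $R=\sup_{x\in K}\|x\|$ and fix $N>2\|B\|R$. Consider the weakly compact convex set

$$Z=\overline{\operatorname{co}}\,\Big(\{(0,0,0)\}\cup\{(m,-\alpha(m),1):m\in M\}\Big)\subset E\times\mathbb R\times\mathbb R.\tag{24}$$

Since $0\in M$, every $(u,t,\rho)\in Z$ has $(u,t)\in Z_0$ and $u\in K$. For $\zeta=(u,t,\rho)$ and $\zeta'=(u',t',\rho')$ in $Z$, put

$$\Gamma(\zeta,\zeta')=t'-t+\tfrac12(\rho't-\rho t').\tag{25}$$

This function is skew, and it is affine and weakly continuous in each variable. Define

$$\Theta(x,y)=\min_{\zeta'\in Z}\ \max_{\zeta\in Z}\ \big[\Gamma(\zeta,\zeta')+N\|y-u'\|-N\|x-u\|\big].\tag{26}$$

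By Lemma 5, the minimum and maximum may be interchanged. Since $\Gamma$ is skew, it follows that $\Theta(x,y)=-\Theta(y,x)$. The inner maximum is jointly convex in $(y,\zeta')$, so $\Theta(x,\cdot)$ is convex. Moreover, $\Theta$ is $N$-Lipschitz in each variable.

Next, we show that every $m\in M$ is a solution. Put $\zeta_m=(m,-\alpha(m),1)$ and

$$\Lambda(\zeta')=\Gamma(\zeta_m,\zeta')+b(m,u'-m).\tag{27}$$

This is a continuous affine function of $\zeta'$. At the points generating $Z$, its values are

$$\begin{aligned}\Lambda(0,0,0)&=\alpha(m)-\alpha(m)=0,\\ \Lambda(\zeta_{m'})&=\tfrac12\alpha(m)-\tfrac12\alpha(m')+b(m,m')-\alpha(m)=-\tfrac12\alpha(m-m')\ge0.\end{aligned}\tag{28}$$

Hence $\Lambda\ge0$ on $Z$. Choosing $\zeta=\zeta_m$ in (26), we obtain, for all $y\in K$,

$$\Theta(m,y)+b(m,y-m)\ge\min_{\zeta'\in Z}\big[\Lambda(\zeta')+N\|y-u'\|+b(m,y-u')\big]\ge0.\tag{29}$$

Finally, we show that there are no other solutions. Let $x\in K$ be a solution. Take $y=0$ in its defining inequality and $\zeta'=(0,0,0)$ in (26). Then

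$$0\le\Theta(x,0)-\alpha(x)\le\max_{\zeta\in Z}\big[-t-N\|x-u\|\big]-\alpha(x).\tag{30}$$

Let $(u,t,\rho)$ attain the maximum. Since $|\alpha(x)-\alpha(u)|\le2\|B\|R\|x-u\|$, we get

$$\big(t+\alpha(u)\big)+\big(N-2\|B\|R\big)\|x-u\|\le0.\tag{31}$$

Both terms are nonnegative, the first by Lemma 11. Thus $x=u$ and $t+\alpha(u)=0$, and Lemma 11 gives $x\in M$. $\square$

*Remark 13.* The description (4) does not extend to all functions of degree $2$. On $K=[-1,1]^2$, take $A(s,v)=((1-v^2)/2,0)$, $\eta(x,y)=x-y$, $\alpha(s,v)=-|sv|$, $\Theta=0$, and $f=0$. These data are admissible. The points $(0,\pm1)$ are solutions and $\alpha(0,2)=0$, but $(0,0)$ is not a solution.

For the forms $-|Lz|^2$, the bifunction can be removed by a Yosida regularization. For the use of this regularization without monotonicity, compare [19].

**Lemma 14.** *Let $1<p\le2$ and let $L:E\to\ell_2$ be compact and linear. Let $M\subset K$ be nonempty and weakly compact, with convex fibres under $L$. Then there is a bounded norm-to-norm continuous mapping $A:K\to E^*$ such that*

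$$\begin{gathered}\langle Ax-Ay,x-y\rangle\ge-|L(x-y)|^p,\quad\forall x,y\in K,\\M=\{x\in K:\langle Ax,y-x\rangle\ge0,\ \forall y\in K\}.\end{gathered}\tag{32}$$

*If $E$ is a Hilbert space, $A$ can be chosen Lipschitz.*

*Proof.* Give $E$ the norm of Lemma 7, keeping the original norm in the Hilbert case. Let $Q=L^*L:E\to E^*$. The form $-\langle Qz,z\rangle=-|Lz|^2$ is weakly sequentially continuous, and $M$ satisfies (4) for it. Let $\Theta$ be given by Theorem 12(c) for $B=-Q$.

For $x\in K$, the mapping $u\mapsto J(u-x)+Qu-2Qx$ is continuous and monotone. By Lemma 8(3), applied with $\alpha=0$, there is $u\in K$ such that

$$\Theta(u,y)+\langle J(u-x)+Qu-2Qx,\,y-u\rangle\ge0,\quad\forall y\in K.\tag{33}$$

Put $z=x-u$ and $\xi=Jz+2Qz$. Then (33) reads

$$\Theta(u,y)-\langle Qu,y-u\rangle\ge\langle\xi,y-u\rangle,\quad\forall y\in K.\tag{34}$$

Let $u',z',\xi'$ be obtained in the same way from $x'\in K$. Adding the two inequalities (34), with $y=u'$ and $y=u$ respectively, gives $\langle\xi-\xi',u-u'\rangle\ge-|L(u-u')|^2$. Consequently,

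$$\begin{aligned}\langle\xi-\xi',x-x'\rangle&\ge\langle Jz-Jz',z-z'\rangle+2|L(z-z')|^2-|L(u-u')|^2\\&\ge\langle Jz-Jz',z-z'\rangle-2|L(x-x')|^2.\end{aligned}\tag{35}$$

Taking $x=x'$ shows that $z$, and hence $u$ and $\xi$, are determined by $x$. Define $A_0x=\xi$.

The mapping $A_0$ is bounded because $z\in K-K$. If $x'\to x$, then (35) gives $\langle Jz-Jz',z-z'\rangle\to0$. By Lemma 7, $z'\to z$ and $A_0x'\to A_0x$. In a Hilbert space, (35) gives

$$\|z-z'\|^2\le(1+2\|L\|^2)\|z-z'\|\,\|x-x'\|+2\|L\|^2\|x-x'\|^2,\tag{36}$$

so $A_0$ is Lipschitz.

If $x\in M$, then $u=x$ satisfies (33), and so $A_0x=0$. Conversely, suppose that $\langle A_0x,y-x\rangle\ge0$ for all $y\in K$. The choice $y=u$ gives $\|z\|^2+2|Lz|^2\le0$. Hence $u=x$ and $\xi=0$, and (34) says that $x\in M$.

Choose $\delta>0$ with $|L(x-y)|\le\delta$ for all $x,y\in K$. By (35), the mapping $A=A_0/(2\delta^{2-p})$ satisfies (32). $\square$

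We can now give the classification for each degree.

**Theorem 15.** *Let $K$ be a nonempty closed convex bounded subset of a reflexive Banach space $E$, and let $M\subset K$.*

(1) *Let $p>2$. Then $M$ is the solution set of admissible, or of sequentially admissible, data of degree $p$ if and only if it is nonempty, closed, and convex. The same holds for every $p>1$ if the data are required to satisfy at least one of (iv) and (v).*

(2) *Let $1<p\le2$. Then $M$ is the solution set of admissible data of degree $p$ if and only if it is nonempty, weakly compact, and has convex fibres under a bounded linear operator $L:E\to\mathbb R^k$ for some $k$.*

(3) *Let $1<p\le2$. Then $M$ is the solution set of sequentially admissible data of degree $p$ if and only if it is nonempty, weakly compact, and has convex fibres under some compact linear operator $L:E\to\ell_2$. If $E$ is separable, the condition on fibres is automatic.*

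*In (2) and (3), for any such $L$, one can take $\Theta=0$, $f=0$, $\eta(x,y)=x-y$, and $\alpha(z)=-|Lz|^p$, with $A$ bounded and norm-to-norm continuous. In a Hilbert space, $A$ can be taken Lipschitz.*

*Proof.* In (1), necessity follows from Lemmas 8 and 10. For sufficiency, take $\Theta=0$, $A=0$, $\alpha=0$, and $\eta(x,y)=x-y$. Let $f$ be $0$ on $M$ and $+\infty$ elsewhere.

In (2) and (3), necessity follows from Lemmas 8 and 9. Sufficiency and the final assertions follow from Lemma 14. Indeed, $-|Lz|^p$ is weakly continuous when $L$ has finite rank, and weakly sequentially continuous when $L$ is compact.

If $E$ is separable, choose functionals $x_j^*$ of norm at most $1$ that separate its points. Then $Lz=(2^{-j}\langle x_j^*,z\rangle)_j$ is compact and injective, so every set has convex fibres under $L$. $\square$

For quadratic forms, no weakening of the sign condition preserves convexity once (v) is omitted.

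**Corollary 16.** *Let $\alpha$ be as in Theorem 12. The solution sets of all sequentially admissible data with this $\alpha$ are convex if and only if (iv) holds. If $x,y\in K$ and $\alpha(x-y)<0$, then every nonempty compact subset of $[x,y]$ is such a solution set.*

*Proof.* Distinct points $x',y'$ of this segment satisfy $\alpha(x'-y')<0$, so Theorem 12 gives the second assertion. The first follows from the second and Lemma 10. $\square$

The next corollary supplies the finite and countable solution sets sought in [1, Example 1].

**Corollary 17.** *Let $1<p\le2$, and let $M\subset K$ be nonempty and weakly compact.*

(1) *If $M$ contains no nondegenerate segment, then it is the solution set of admissible data of degree $p$ if and only if some bounded finite-rank operator is injective on $M$.*

(2) *If $M$ is finite or countable, then there is $x^*\in E^*$ such that, for every $\varepsilon>0$, $M$ is the solution set of admissible data with $\alpha(z)=-\varepsilon|\langle x^*,z\rangle|^p$.*

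*Proof.* In (1), a convex fibre has at most one point, so the claim is Theorem 15(2). In (2), the functionals that fail to separate a given pair of distinct points form a closed hyperplane of $E^*$. By Baire's theorem, some $x^*$ is injective on $M$. Apply Theorem 15 with $L=\varepsilon^{1/p}x^*$. $\square$

*Example 18.* The conditions on fibres in Theorem 15(2) and (3) are both real restrictions. In each case below, $K$ is the closed unit ball.

(i) Let $E=\ell_2$, let $C$ be the middle-thirds Cantor set, and put

$$M=\Big\{\sum_{n\ge1}2^{-n}c_ne_n:c_n\in C\Big\}.\tag{37}$$

This set is norm compact and homeomorphic to $C$. The kernel of a linear map $L:E\to\mathbb R^k$ contains a nonzero vector in the span of $e_1,\dots,e_{k+1}$. Since $C-C=[-1,1]$, a small multiple of this vector lies in $M-M$, so $L$ is not injective on $M$. Thus $M$ is not the solution set of admissible data of any degree. It is, however, the solution set of sequentially admissible data of every degree $p\in(1,2]$. For earlier examples of small compact sets without injective projections, see Kan's appendix to [20].

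(ii) Let $E=\ell_2(I)$ with $I$ uncountable, and let $M=\{0\}\cup\{e_i:i\in I\}$. This set is weakly compact. A bounded operator from $E$ to $\ell_2$ annihilates all but countably many $e_i$, so the fibre of $M$ over $0$ is not convex. Hence $M$ is not the solution set of any sequentially admissible data.

*Remark 19.* Theorem 15 shows how far the convexity assertion of [1, Lemma 12] extends for admissible data. It holds in every reflexive space under any one of (iv), (v), and $p>2$. When none of these is assumed, the solution set is nonempty, weakly compact, and has convex fibres under a finite-rank operator, and it obeys no further restriction. This remains true for ordinary variational inequalities with continuous mappings.
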